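# Bisimulation for Markov Decision Processes Through Optimal Values: A Metric with Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferns, Precup and Knight described the bisimulation metric of a Markov decision process by a family of functional expressions, and suggested that a better chosen family might be tractable while keeping its guarantees. We show that this is true for sample complexity. Our family consists of the optimal values of all tasks run in parallel with the process. It induces the least pseudometric that bounds optimal values and is nonexpansive under such composition, and its kernel is exactly bisimilarity. For a fixed discount and action set, this pseudometric can be estimated within ε from poly(1/ε) simulator calls, on any standard Borel state space and with no regularity assumption. In fact, one random sketch of polynomial size gives the optimal values of all tasks at once. We determine the exponent of this problem up to an absolute factor, and show that it equals 4 at every fixed horizon of at least four steps. The sketch uses negative weights, whereas ordinary finite models need exp(Θ(log²(1/ε))) states. Finally, if learning parity with noise is hard, no metric with these guarantees can be estimated in polynomial time.

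## 1 Introduction

Probabilistic bisimulation [2] identifies states that have the same stepwise behaviour. Bisimulation metrics [3, 4] make the notion quantitative. For Markov decision processes (MDPs), the standard metric $\rho$ of [5] offers three guarantees. It vanishes exactly on bisimilar pairs, it bounds differences of optimal values, and it does not increase when the process is placed inside a larger system.

Its drawback is cost. The Kantorovich metric in its definition tests distributions against all Lipschitz functions, and the available sample bounds grow with the size or dimension of the state space. Ferns, Precup and Knight [1] showed that $\rho$ is induced by a family of functional expressions. They proposed to look for another family that is easier to estimate and retains the guarantees, and they left open both the choice of family and a sample complexity bound. Later sampling-based substitutes give something up. The MICo distance, for example, has positive self-distances, and its reduced form loses the value bound [6].

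We let the guarantees choose the family. There is a least pseudometric with the second and third guarantees, which we call the *task metric* $d$. Our results are as follows.

1. The task metric also has the first guarantee. It induces the same uniform structure as $\rho$, uniformly over all MDPs (Theorem 2).
2. From polynomially many simulator calls one can estimate the optimal values of all tasks simultaneously, and hence $d$ (Theorem 3 and Corollary 1). Neither the state space nor the size of the tasks enters the bound. This is our main result.
3. The exponent is optimal up to an absolute factor. For simultaneous estimation at a fixed horizon of at least four steps, it is exactly 4 (Theorem 4).
4. Approximation by an ordinary finite MDP takes a superpolynomial number of states (Theorem 5), so no empirical model can replace our sketch.
5. Building the sketch and evaluating a given task on it take polynomial time. Computing the distance does not, for any metric with the three guarantees, unless parity with noise is easy (Proposition 2).

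Section 2 fixes notation. Section 3 constructs the metric, Section 4 estimates it, and Section 5 proves the lower bounds. Section 6 discusses related and future work.

## 2 Background

Throughout, $A$ is a set of $K\ge2$ actions and $c\in(0,1)$ is a discount factor. A process with one action is covered by duplicating that action. Implied constants may depend on $c$ and $K$ unless they are called absolute.

### 2.1 Markov Decision Processes and Bisimulation Metrics

**Definition 1.** An *MDP* $M$ consists of a standard Borel space $S$ and, for each $a\in A$, a Markov kernel $P_a$ on $S$ and a measurable reward $r_a:S\to[0,1]$.

Write $P_af(x)=\int f\,dP_a(x)$. The normalized optimal value $v_M$ is the unique bounded measurable solution of
$$v=\max_a\big((1-c)r_a+cP_av\big).$$
States of different MDPs are compared in their disjoint union. A *simulator call* at $(x,a)$ returns $r_a(x)$ and a fresh sample from $P_a(x)$. Our algorithms make calls only at input states and at states returned earlier.

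The family $\mathcal F_c$ of [1] is generated by
$$f::=0\mid 1-f\mid\langle a\rangle f\mid\max(f,f)\mid f\oplus q .$$
Here $q\in\mathbb Q\cap[0,1]$, $f\oplus q=\min(f+q,1)$ and $\langle a\rangle f=(1-c)r_a+cP_af$. The factor $1-c$ is omitted in Definition 15 of [1] but is used in its proofs.

**Theorem 1 ([1, Corollary 4]).** *On every MDP, the pseudometric $\rho(x,y)=\sup_{f\in\mathcal F_c}|f(x)-f(y)|$ has kernel bisimilarity and satisfies*
$$\rho(x,y)=\max_a\Big((1-c)|r_a(x)-r_a(y)|+c\sup_g|P_ag(x)-P_ag(y)|\Big),\tag{1}$$
*where $g$ ranges over bounded measurable functions that are nonexpansive for $\rho$.*

An expression defines a function on every MDP. We write $\|f\|$ for the supremum of $|f|$ over all states of all MDPs.

### 2.2 Rademacher Averages

For a bounded nonempty $F\subseteq\mathbb R^N$, let $R(F)=\mathbb E\sup_{f\in F}\sum_i\sigma_if_i$, where the $\sigma_i$ are independent uniform signs. The following facts are standard; see [9] and [10, Chapter 3 and Lemma 9.1].

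**Lemma 1.**

1. *$R(\operatorname{conv}F)=R(F)$ and $R(\alpha F+\beta F')=|\alpha|R(F)+|\beta|R(F')$.*
2. *The set of coordinatewise maxima $\max(f_1,\dots,f_K)$ with $f_k\in F_k$ has Rademacher average at most $\sum_kR(F_k)$.*
3. *Let $F$ be a bounded class of measurable functions, separable in the supremum norm and containing $0$. Suppose its restriction to any $N$ points has Rademacher average at most $R_0$. For i.i.d. $U_1,\dots,U_N$,*
$$\mathbb E\sup_{f\in F}\Big|\frac1N\sum_if(U_i)-\mathbb Ef(U_1)\Big|\le\frac{4R_0}{N}.$$

We also use the Gilbert–Varshamov bound: there are at least $e^{n/8}$ binary words of length $n$ with pairwise Hamming distance at least $n/4$.

## 3 Bisimulation Through Optimal Values

### 3.1 The Least Compositional Metric

Let $\Phi$ be the set of nonexpansive maps $[0,1]\to[0,1]$. It is convex, and compact in the supremum norm.

**Definition 2.** A *task* $T$ consists of a standard Borel space $E$, Markov kernels $Q_a$ on $E$, and a Borel map $(e,a)\mapsto\varphi_{e,a}\in\Phi$. The MDP $T\otimes M$ has states $E\times S$, kernels $Q_a(e)\otimes P_a(x)$ and rewards $\varphi_{e,a}(r_a(x))$.

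The controller of $T\otimes M$ sees both components. Tasks include the synchronous product with any other MDP, with rewards combined by an average, a product, a minimum or a maximum. They also include deadlines, stopping options, and objectives that change randomly or in response to past actions.

**Definition 3.** An assignment of a pseudometric $\Delta_M$ to every MDP $M$ is *admissible* if, for all $M,T,e,x,y$,
$$|v_M(x)-v_M(y)|\le\Delta_M(x,y),\qquad \Delta_{T\otimes M}\big((e,x),(e,y)\big)\le\Delta_M(x,y).$$

**Definition 4.** The family $\mathcal B$ of *Bellman expressions* is generated by
$$f::=q\ \Big|\ \sum_ip_if_i\ \Big|\ \max_{a\in A}\langle a,\varphi_a\rangle f_a .$$
Here $q\in[0,1]$, the sum is a finite convex combination, $\varphi_a\in\Phi$, and
$$\langle a,\varphi\rangle f=(1-c)\varphi(r_a)+cP_af .$$
We call $\langle a,\varphi\rangle f$ an *$a$-term*, and an expression of the third kind a *step*. The subfamily $\mathcal B_h$ consists of the expressions whose steps are nested at most $h$ deep. The *task metric* is
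$$d(x,y)=\sup_{f\in\mathcal B}|f(x)-f(y)|.$$

The difference from $\mathcal F_c$ is that each modality is preceded by a single $K$-fold maximum. Convex combinations may be arbitrarily wide.

We record three simple facts.

- Replacing the steps below depth $h$ by $0$ turns $f$ into some $f^{(h)}\in\mathcal B_h$ with $\|f-f^{(h)}\|\le c^h$.
- The $a$-terms form a convex set that contains the constants in $[0,1]$.
- $\mathcal B$ is separable for $\|\cdot\|$, so $d$ is measurable.

**Proposition 1.** *We have*
$$d(x,y)=\sup_{T,e}|v_{T\otimes M}(e,x)-v_{T\otimes M}(e,y)|.\tag{2}$$
*The task metric is the least admissible assignment, and $d\le\rho$. For $\gamma\le c$, the unnormalized optimal value $v^*_\gamma$ at discount $\gamma$ satisfies $|v^*_\gamma(x)-v^*_\gamma(y)|\le d(x,y)/(1-c)$.*

*Proof.* By induction, every expression is a convex combination of functions $v_{T\otimes M}(e,\cdot)$, for finite tasks $T$ that do not depend on $M$. A constant comes from a one-state task. For a step, take the disjoint union of the tasks representing the $f_a$, and add one state with the maps $\varphi_a$ and the required transition probabilities.

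Conversely, fix $T$ and let $V_n$ be the $n$th value iterate from $0$ in $T\otimes M$. We claim that for every $\eta>0$ there are a finite Borel partition $(E_i)$ of $E$ and $f_i\in\mathcal B_n$ with $\|V_n(e,\cdot)-f_i\|\le\eta$ for $e\in E_i$. This is clear for $n=0$. Given the claim for $n$, the function $V_{n+1}(e,\cdot)$ is within $\eta$ of
$$\max_a\langle a,\varphi_{e,a}\rangle\sum_iQ_a(e)(E_i)f_i .$$
The parameters of this expression are Borel functions of $e$ with values in a compact metric space. Cutting that space into finitely many small pieces gives the claim for $n+1$ with $2\eta$, and $\eta$ was arbitrary. Since $V_n$ is within $c^n$ of $v_{T\otimes M}$, task values are $\|\cdot\|$-limits of expressions. This proves (2).

By (2), every admissible assignment dominates $d$. Also $d$ is admissible, because the identity is a task, and $T'\otimes(T\otimes M)$ arises from a single task whose reward maps are $\varphi'_{e',a}\circ\varphi_{e,a}$.

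The metric $\rho$ bounds values because the value iterates of $M$ lie in $\mathcal F_c$. For $f\in\mathcal F_c$ interpreted on $T\otimes M$, each section $f(e,\cdot)$ is nonexpansive for $\rho_M$. This follows by structural induction, using (1) and integration against $Q_a(e)$ in the modal case. So $\rho$ is admissible and $d\le\rho$.

Finally, $(1-c)v_\gamma^*$ is the value of the task that passes rewards unchanged and, after each step, switches them off forever with probability $1-\gamma/c$. ∎

### 3.2 Do Optimal Values Determine Bisimilarity?

One maximum per modality is too few to build all Lipschitz functions. It is enough, however, to span a dense subspace. The next lemma is a variant of the Cramér–Wold device.

**Lemma 2.** *Assign an action $a(i)$ to each $i\in\{1,\dots,m\}$. The functions*
$$z\mapsto\max_a\Big(q_a+\sum_{i:\,a(i)=a}t_iz_i\Big),\qquad q\in\mathbb R^A,\ t\in[0,\infty)^m,\tag{3}$$
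*span a dense subspace of $C([0,1]^m)$.*

*Proof.* Let a finite signed measure $\nu$ annihilate these functions. By the Hahn–Banach theorem, it suffices to show that $\nu=0$.

Fix $t$ and an action $a_0$, and let $u_a(z)$ be the inner sum in (3). Taking the right derivative in $q_{a_0}$ under the integral gives
$$\nu\{z:u_a(z)-u_{a_0}(z)\le q_{a_0}-q_a\text{ for all }a\ne a_0\}=0 .$$
Since $q$ is arbitrary, the image of $\nu$ under $(u_a-u_{a_0})_{a\ne a_0}$ is zero. Hence $\nu$ annihilates every power of the linear form $\sum_{a\neq a_0}u_a-(K-1)u_{a_0}$.

As $t$ varies, the coefficients of this form fill an orthant, because $K\ge2$. For every $n\ge0$, the polynomial $s\mapsto\int(s\cdot z)^n\,d\nu$ therefore vanishes identically. All moments of $\nu$ vanish, so $\nu=0$. ∎

**Theorem 2.** *For every $\varepsilon>0$ there is $\Lambda=\Lambda(\varepsilon,c,K)$ such that, on every MDP,*
$$d\le\rho\le\varepsilon+\Lambda d .$$
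*In particular, the kernel of $d$ is bisimilarity.*

*Proof.* Let $\mathcal V$ be the $\|\cdot\|$-closure of the linear span of $\mathcal B$. We first show that $\mathcal F_c\subseteq\mathcal V$.

Substitute an $a(i)$-term for each $z_i$ in (3). After we add a common constant to the $q_a$ and divide by a large number, the entry for $a$ is a convex combination of $a$-terms. The result is a step. By Lemma 2, every continuous function of finitely many terms thus lies in $\mathcal V$. Conversely, every element of the span of $\mathcal B$ is such a function. It follows that $\mathcal V$ is closed under $\max$, $1-(\cdot)$ and $\oplus\,q$.

The space $\mathcal V$ contains $r_a$, and it contains $P_ag$ for $g\in\mathcal B$, since these are multiples of terms. By linearity and continuity it is closed under $P_a$. Hence $\mathcal F_c\subseteq\mathcal V$.

Next, $\mathcal F_c$ is totally bounded. Suppose it has a finite $\eta$-net $\mathcal N$, as it does for $\eta=1$. Every $f\in\mathcal F_c$ is a $[0,1]$-valued function of its outermost modal subexpressions, nonexpansive for the maximum metric. Replace each such $\langle a\rangle g$ by $\langle a\rangle g'$, with $g'\in\mathcal N$ nearest to $g$. This changes $f$ by at most $c\eta$, and yields a nonexpansive function of the fixed finite list $(\langle a\rangle g')_{a\in A,\,g'\in\mathcal N}$. By the Arzelà–Ascoli theorem, $\mathcal F_c$ has a finite $\frac{1+c}{2}\eta$-net. Iterating proves total boundedness.

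Take a finite $\varepsilon/4$-net of $\mathcal F_c$, and approximate each member within $\varepsilon/4$ by some $\sum_i\lambda_if_i$ with $f_i\in\mathcal B$. The largest of the sums $\sum_i|\lambda_i|$ serves as $\Lambda$. Proposition 1 and Theorem 1 give the remaining claims. ∎

## 4 Estimating the Task Metric

The obvious estimator samples a tree with $\varepsilon^{-O(1)}$ children per node. The tree must have height of order $\log(1/\varepsilon)$, so its size is superpolynomial. Multilevel methods [7, 8] avoid this for one value function, but we have infinitely many to estimate.

We treat bias and fluctuation separately. A multilevel tree has small bias for each expression, and the tree does not depend on the expression. Averaging independent trees then controls the fluctuations uniformly.

### 4.1 Signed Trees

A *signed tree* of height $0$ is a single node. A signed tree $u$ of height $t\ge1$ has root labels $r_a(u)\in[0,1]$ and, for each action $a$, a finite list of subtrees $u'$ of height $t-1$ whose real weights $w(u')$ sum to $1$. We evaluate $f\in\mathcal B_t$ at $u$ by Definition 4, with $P_ag(u)=\sum w(u')g(u')$ summed over the list for $a$. The result need not lie in $[0,1]$.

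**Definition 5.** For a state $x$ and integers $t,\ell\ge0$, define a random signed tree $U_{t,\ell}(x)$ as follows. If $t=0$, it is a single node. Otherwise its root has labels $r_a(x)$. For each action $a$ and each *level* $j=0,\dots,\ell$, perform the following $4^{\ell-j}$ times independently.

1. Draw $x'\sim P_a(x)$.
2. Attach a fresh copy of $U_{t-1,j}(x')$ with weight $4^{j-\ell}$.
3. If $j\ge1$, also attach a fresh copy of $U_{t-1,j-1}(x')$ with weight $-4^{j-\ell}$.

The shape and the weights are deterministic, and only the labels are random. All weights have modulus at most $1$. So, by induction on the height, changing every label of an $n$-node tree by at most $\eta$ changes every expression by at most $n\eta$. In particular, the expressions form a bounded equicontinuous class of functions of the labels.

Put
$$G_{t,\ell}=(3K)^t\binom{t+\ell}{t}.$$

**Lemma 3.**

1. *$U_{t,\ell}(x)$ has at most $4^\ell G_{t,\ell}$ nodes.*
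2. *For every $f\in\mathcal B_t$, we have $\|f(U_{t,\ell}(x))-f(x)\|_{L^2}\le2^{-\ell}G_{t,\ell}$.*
3. *The restriction of $\mathcal B_t$ to any $N$ trees with the shape and weights of $U_{t,\ell}$ has Rademacher average at most $2\sqrt N\,G_{t,\ell}$.*

*Proof.* All three claims are clear for $t=0$, where the expressions are constants. Let $t\ge1$, and assume them for $t-1$, for all levels and states. Write $G_j=G_{t-1,j}$ and $\Gamma=\sum_{j=0}^\ell G_j$. Then $G_j\ge1$ and $G_{t,\ell}=3K\Gamma$.

(1) The number of nodes is at most $1+\frac54K4^\ell\Gamma\le3K4^\ell\Gamma$.

(2) Fix $a$ and $g\in\mathcal B_{t-1}$, and let $Y=P_ag(U_{t,\ell}(x))$. The expectations of the levels telescope, so $\mathbb EY=\mathbb Eg(U_{t-1,\ell}(x'))$ with $x'\sim P_a(x)$. Hence
$$|\mathbb EY-P_ag(x)|\le2^{-\ell}G_\ell .$$

At level $0$, the variable $g(U_{t-1,0}(x'))$ has standard deviation at most $\frac12+G_0$. At level $j\ge1$, comparison with $g(x')$ gives
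$$\|g(U_{t-1,j}(x'))-g(U_{t-1,j-1}(x'))\|_{L^2}\le2^{-j}(G_j+2G_{j-1}).$$
Averaging $4^{\ell-j}$ independent copies divides a standard deviation by $2^{\ell-j}$. Adding the bias and the standard deviations of the levels, we obtain
$$\|Y-P_ag(x)\|_{L^2}\le2^{-\ell}\big(G_\ell+\tfrac12+\Gamma+2(\Gamma-G_\ell)\big)\le3\cdot2^{-\ell}\Gamma .$$

The error of a step is at most the sum of $K$ such errors. Constants have no error, and Minkowski's inequality handles convex combinations.

(3) Every $\varphi\in\Phi$ can be written as $\varphi(r)=\varphi(0)+\int_0^1\varphi'(s)\mathbf 1_{r>s}\,ds$ with $|\varphi'|\le1$. So for any $r_1,\dots,r_N\in[0,1]$,
$$\mathbb E\sup_{\varphi\in\Phi}\sum_i\sigma_i\varphi(r_i)\le\mathbb E\Big|\sum_i\sigma_i\Big|+\int_0^1\mathbb E\Big|\sum_i\sigma_i\mathbf 1_{r_i>s}\Big|\,ds\le2\sqrt N.\tag{4}$$

For each action and each $j$, the subtrees of shape $U_{t-1,j}$ carry total absolute weight at most $2$. Apply the induction hypothesis at each subtree position. By (4) and Lemma 1(1), the $a$-terms have Rademacher average at most $2\sqrt N(1+2\Gamma)\le6\sqrt N\,\Gamma$.

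By Lemma 1(2), the steps have average at most $6K\sqrt N\,\Gamma=2\sqrt N\,G_{t,\ell}$. Constants agree with steps, since the weights sum to $1$. Passing to the convex hull does not change the average. ∎

### 4.2 One Sketch for All Tasks

**Theorem 3.** *Let $h\ge1$, $\varepsilon\in(0,1)$ and $\theta\in(0,\frac12]$. For any state $x$ of any MDP, one can build from at most*
$$C\,(6K/\theta)^{10h}\,\varepsilon^{-4-10\theta}$$
*simulator calls a sketch that assigns a number $\hat f(x)$ to each $f\in\mathcal B_h$, such that with probability at least $5/6$,*
$$\sup_{f\in\mathcal B_h}|\hat f(x)-f(x)|\le\varepsilon .$$
*The constant $C$ is absolute.*

*Proof.* The sketch consists of $N=4^L$ independent copies $U_1,\dots,U_N$ of $U_{h,L}(x)$, for an integer $L$ chosen below. Set $\hat f(x)=N^{-1}\sum_if(U_i)$. By Lemma 3(1), the numbers of nodes and of calls are at most $16^LG_{h,L}$.

By Lemma 3(2), every $\hat f(x)$ has bias at most $2^{-L}G_{h,L}$. By Lemmas 3(3) and 1(3),
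$$\mathbb E\sup_f|\hat f(x)-\mathbb E\hat f(x)|\le8\cdot2^{-L}G_{h,L}.$$
Markov's inequality shows that the uniform error is at most $54\cdot2^{-L}G_{h,L}$ with probability at least $5/6$.

The binomial theorem gives $\binom{h+L}h(1-2^{-\theta})^h2^{-\theta L}\le1$. Also $1-2^{-\theta}\ge\theta/2$. Hence
$$G_{h,L}\le J2^{\theta L},\qquad J=(6K/\theta)^h .$$
Let $L$ be least with $2^{(1-\theta)L}\ge54J/\varepsilon$. The error bound is then at most $\varepsilon$, and the number of nodes is at most
$$J2^{(4+\theta)L}\le32\,J\,(54J/\varepsilon)^{(4+\theta)/(1-\theta)}.$$
It remains to note that $(4+\theta)/(1-\theta)\le4+10\theta\le9$. ∎

**Corollary 1.** *Fix $\theta\in(0,\frac12]$ and let*
$$k=4+10\theta+\frac{10\ln(6K/\theta)}{\ln(1/c)} .$$
*On every MDP, $O_\theta(\varepsilon^{-k})$ simulator calls suffice, with probability at least $2/3$, to estimate within $\varepsilon$*

1. *all the numbers $f(x)$, $f\in\mathcal B$, and all task values $v_{T\otimes M}(e,x)$, simultaneously;*
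2. *the distance $d(x,y)$.*

*Proof.* Apply Theorem 3 with accuracy $\varepsilon/2$ and $h=\lceil\ln(2/\varepsilon)/\ln(1/c)\rceil$, and estimate $f$ through its truncation $f^{(h)}$. Task values are $\|\cdot\|$-limits of expressions, which gives (1). For (2), sketch both states with accuracy $\varepsilon/2$ on $\mathcal B$, and return $\sup_f|\hat f(x)-\hat f(y)|$. ∎

*Remark 1.* The sketch is built in time proportional to its size, before any task is known. A task with $m$ states is then evaluated by dynamic programming, with $O(m^2)$ operations per node and no further calls. Taking medians over $O(\log(1/\delta))$ sketches reduces the failure probability to $\delta$.

### 4.3 Aggregating States and Sampling Expressions

**Corollary 2.** *There is $m(\varepsilon)=\exp(\varepsilon^{-O(1)})$ with the following properties.*

1. *Any set of states with pairwise task distance greater than $\varepsilon$ has at most $m(\varepsilon)$ elements.*
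2. *Every MDP has a measurable aggregation $\pi$ onto an MDP with at most $m((1-c)\varepsilon)$ states, such that $d(x,\pi x)\le\varepsilon$ for all $x$.*
3. *There is a probability measure $\mu$ on $\mathcal B$, depending only on $c$ and $K$, such that $\exp(\varepsilon^{-O(1)})$ independent draws $f_i$ satisfy, with probability at least $2/3$,*
$$d(x,y)-\varepsilon\le\max_i|f_i(x)-f_i(y)|\le d(x,y)$$
*for all pairs of states of all MDPs.*

*Proof.* (1) Every state has a realization of the sketch that is accurate within $\varepsilon/4$ on $\mathcal B$. It has $n=\varepsilon^{-O(1)}$ nodes. Round its labels down to multiples of $\varepsilon/4n$, which leaves it accurate within $\varepsilon/2$. Two states with the same rounded labels are at distance at most $\varepsilon$. Take $m(\varepsilon)=(1+4n/\varepsilon)^{Kn}$.

(2) Choose a maximal set with pairwise distances greater than $(1-c)\varepsilon$. Let $\pi x$ be its first element within $(1-c)\varepsilon$ of $x$. Define $M'$ on this set by restricting the rewards and pushing the kernels forward under $\pi$.

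We show by induction that $|f_{M'}(\pi x)-f_M(x)|\le\varepsilon$. Only steps need an argument. For a step, the hypothesis gives $|f_{M'}(\pi x)-f_M(\pi x)|\le c\varepsilon$, and the choice of $\pi$ gives $|f_M(\pi x)-f_M(x)|\le(1-c)\varepsilon$.

(3) For $\eta=2^{-j}$, $j\geq1$, choose a maximal set with pairwise distances greater than $\eta$ among the states of all MDPs. For each pair in it, choose an expression attaining their distance within $\eta$. This gives a set $\mathcal G_j$ of at most $m(\eta)^2$ expressions that attains every distance within $5\eta$.

Let $\mu$ choose $j$ with probability $2^{-j}$, and then a uniform element of $\mathcal G_j$. For the least $j$ with $5\cdot2^{-j}\le\varepsilon$, the stated number of draws collects all of $\mathcal G_j$ with probability at least $2/3$. ∎

Part (3) gives, for the family $\mathcal B$, a sample bound for the Monte Carlo scheme of [1, Proposition 2].

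*Remark 2.* Nothing like part (1) holds for $\rho$, because the Kantorovich lifting exponentiates packing numbers (compare [11]). Take $2n$ states at pairwise $\rho$-distance at least $\delta$, and group them into $n$ pairs. Each Gilbert–Varshamov word selects one state from each pair. Add a state that jumps uniformly to that selection. By (1), this produces $e^{n/8}$ states at pairwise distance at least $c\delta/4$.

Start from 200 absorbing states with distinct rewards and iterate. The $\varepsilon$-packing number of $\rho$ is then a tower of exponentials of height $\Omega(\log(1/\varepsilon))$. Passing to $d$ thus reduces a tower to a single exponential. It also follows that $\Lambda$ in Theorem 2 is non-elementary, so $d$ is not a numerical approximation of $\rho$.

## 5 The Limits of Estimation

### 5.1 How Many Calls Are Needed?

A *chain* is an MDP in which all actions have the same reward $r$ and kernel $P$. For a function $u$ on a chain, let $\operatorname{cost}(u)$ be the infimum of the $\alpha>0$ such that $u=\alpha(g-g')+\beta$ for some $g,g'\in\mathcal B$ and $\beta\in\mathbb R$. Since $\mathcal B$ is convex, cost is a seminorm. Clearly
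$$|u(x)-u(y)|\le2\operatorname{cost}(u)\,d(x,y).\tag{5}$$
If we use only representations of depth at most $h$, then (5) holds for the distance induced by $\mathcal B_h$.

**Lemma 4.** *On a chain, for Lipschitz $\psi:[0,1]\to\mathbb R$,*
$$\operatorname{cost}(\psi(r))\le\frac{\operatorname{Lip}\psi}{1-c},\qquad\operatorname{cost}(Pu)\le\frac{\operatorname{cost}(u)}c,\qquad\operatorname{cost}((Pu)^+)\le\frac{2\operatorname{cost}(u)}c .$$
*The first representation has depth one, and the others add one to the depth.*

*Proof.* The first two bounds follow from the steps $\max_a\langle a,\varphi\rangle0$ and $\max_a\langle a,0\rangle g$.

For the third, let $u=\alpha(g-g')+\beta$. If $|\beta|\ge\alpha$, then $(Pu)^+$ is $0$ or $Pu$. Otherwise put $g_1=\frac12(g+\beta^+/\alpha)$ and $g_2=\frac12(g'+\beta^-/\alpha)$, which lie in $\mathcal B$. Then
$$(Pu)^+=\frac{2\alpha}c\big(\max(cPg_1,cPg_2)-cPg_2\big).$$
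Both functions in the parentheses are steps, since $K\ge2$. ∎

Write $[q]$ for an absorbing state with reward $q$. For $z\in\{0,1\}^D$, let $s_z$ be a state with reward $0$ that jumps to $\big[\frac{2j-1+z_j}{2D+1}\big]$, with $j$ uniform in $\{1,\dots,D\}$.

**Lemma 5.** *On a chain containing $[0]$, $[1]$ and the $s_z$, there is for each $w\in\{0,1\}^D$ a function $\chi_w$ of cost $O(D^3)$ and depth two with*
$$\chi_w(s_z)=(-1)^{w\cdot z},\qquad\chi_w([0])=\chi_w([1])=1 .$$

*Proof.* Let $\psi$ equal $Dw_j$ at $2j/(2D+1)$ for $1\le j\le D$, vanish at the other multiples of $1/(2D+1)$, and be linear in between. Then $u=P\psi(r)$ equals $w\cdot z$ at $s_z$ and vanishes at $[0]$ and $[1]$. Take
$$\chi_w=1-2u+4\sum_{i=1}^{D-1}(-1)^{i+1}(u-i)^+ .$$
This equals $(-1)^u$ when $u\in\{0,\dots,D\}$. By Lemma 4, each summand has cost $O(D^2)$. ∎

**Theorem 4.** *Consider adaptive algorithms that succeed with probability at least $2/3$ on every finite MDP.*

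1. *Estimating $d(x,y)$ or $v_M(x)$ within $\varepsilon$ takes $\Omega(\varepsilon^{-2}+\varepsilon^{-\ln K/\ln(1/c)})$ calls.*
2. *Estimating all $f(x)$, $f\in\mathcal B_4$, simultaneously within $\varepsilon$ takes $\Omega(\varepsilon^{-4}/\log^{12}(1/\varepsilon))$ calls.*

*Proof.* (1) These are the standard examples for planning; the first is from [12]. Let $x$ be the root of a deterministic $K$-ary tree with absorbing leaves, whose height $m$ is largest with $c^m>2\varepsilon$. Let $y=[0]$. Either all rewards vanish, or one hidden leaf has reward $1$. Both $v_M(x)$ and $d(x,y)$ are $0$ in the first case and at least $c^m$ in the second. Distinguishing the cases takes $\Omega(K^m)$ calls.

For the other term, let $x$ and $y$ have reward $0$ and jump to $[0]$ or $[1]$. The probability of $[1]$ is $\frac12$ for $y$, and either $\frac12$ or $\frac12+3\varepsilon/c$ for $x$. Distinguishing these coins takes $\Omega(\varepsilon^{-2})$ calls.

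(2) Let $b=2^D$ and $\delta=b^{-1/2}$. For $\zeta:\{0,1\}^D\to\{\pm1\}$, define a chain $M_\zeta$ as follows. The state $x$ jumps to a uniformly chosen state $t_z$. The state $t_z$ jumps to $s_z$, $[1]$ and $[0]$ with probabilities
$$\tfrac12,\qquad\tfrac14(1+\delta\zeta(z)),\qquad\tfrac14(1-\delta\zeta(z)).$$
The new states have reward $0$.

Fix another sign function $\xi$, with Fourier expansion $\xi(z)=\sum_w\hat\xi(w)(-1)^{w\cdot z}$. By Parseval's identity, $\sum_w|\hat\xi(w)|\le\sqrt b$. On the disjoint union of the chains, put
$$H=\sum_w\hat\xi(w)\chi_w,\qquad u=2\delta H+4r-1-\delta\xi(0).$$
Then $u$ has cost $O(D^3)$ and depth two. We have $H(s_z)=\xi(z)$ and $H([0])=H([1])=\xi(0)$. Therefore, in $M_\zeta$,
$$Pu(t_z)=\delta\big(\xi(z)+\zeta(z)\big).$$

The function $P|Pu|$ has cost $O(D^3)$ and depth four. Its value at the root of $M_\zeta$ is $2\delta$ times the fraction of points at which $\xi$ and $\zeta$ agree. Let the sign functions range over a Gilbert–Varshamov code of size at least $e^{b/8}$. By (5), the roots of distinct chains are at distance $\Omega(\delta/D^3)$ for $\mathcal B_4$.

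Choose $D$ largest so that this bound exceeds $2\varepsilon$. Then $b=\Omega(\varepsilon^{-2}/\log^6(1/\varepsilon))$, and a successful algorithm identifies $\zeta$.

The answer to any call has relative entropy at most $\delta^2/2$ from the answer in the chain with $\zeta\equiv0$, by the $\chi^2$ bound. By the chain rule, $n$ calls carry at most $n\delta^2/2$ nats about a uniformly chosen $\zeta$. Fano's inequality gives $n\delta^2/2+\ln2\ge b/12$. Hence $n=\Omega(b^2)$. ∎

Combining the upper and lower bounds, with $\theta\to0$ or $\theta=\frac12$, gives the following.

**Corollary 3.** *For each fixed $h\ge4$, simultaneous estimation of $\mathcal B_h$ has sample complexity $\varepsilon^{-4+o(1)}$. The optimal exponent $\kappa$ for simultaneous estimation of $\mathcal B$ satisfies*
$$\max\Big(4,\frac{\ln K}{\ln(1/c)}\Big)\le\kappa\le9+\frac{46\ln K}{\ln(1/c)},$$
*and $\kappa\to4$ as $c\to0$. The exponent for estimating $d$ satisfies the displayed bounds with $2$ in place of $4$.*

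### 5.2 Can an Ordinary MDP Replace the Sketch?

Let $s(\varepsilon)$ be the least $n$ such that every state of every MDP is within task distance $\varepsilon$ of a state of some MDP with at most $n$ states.

**Theorem 5.** $s(\varepsilon)=\exp\big(\Theta(\log^2(1/\varepsilon))\big)$.

*Proof. Upper bound.* On any $N$ states of an MDP, $\mathcal B_t$ has Rademacher average at most $2\sqrt N(2K)^t$. The induction is that of Lemma 3(3). The only change is that Jensen's inequality bounds the average of $\{P_ag\}$ on given states by the expected average of $\{g\}$ on sampled successors.

Let $h$ be least with $c^h\le\varepsilon/4$. By Lemma 1(3), every distribution on $S$ agrees on $\mathcal B_h$, within $\varepsilon/2h$, with an empirical measure on $N=\varepsilon^{-O(1)}$ points. Unfold the MDP from $x$ to height $h$ using such measures, and make the leaves absorbing. The error at the root is at most $\varepsilon/2$ on $\mathcal B_h$, and hence at most $\varepsilon$ on $\mathcal B$. The tree has at most $2(KN)^h$ states.

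*Lower bound.* We use a process that draws random rewards and then repeats them. Put
$$b=\lfloor\varepsilon^{-1/6}\rfloor,\qquad m=\Big\lfloor\frac{\ln(1/\varepsilon)}{6\ln(1/c)}\Big\rfloor,\qquad q_j=\frac{j-1/2}b\quad(1\le j\le b).$$
Let $x$ start a chain whose state records its history. Its rewards at times $1,\dots,m$ are independent and uniform on $\{q_j\}$. For $1\le t\le m$, its reward at time $m+t$ equals that at time $t$. All other rewards are $0$.

Suppose $d(x,y)\le\varepsilon$, where $y$ lies in an MDP with $n$ states. Fix an action $a$, and write $P=P_a$ and $r=r_a$. Let $Y_0=y,Y_1,\dots$ be the trajectory under $a$. Let $Z_t$ be the least index of a point $q_j$ nearest to $r(Y_t)$. Define
$$\psi_j(r)=\min\big(1,\,2(1-b|r-q_j|)^+\big).$$
Then $\psi_j(r(Y_t))$ is $1$ when $Z_t=j$, and is $0$ when $|Z_t-j|\ge2$. Also $\psi_j(q_i)=0$ for $i\ne j$.

For $1\le t\le m$ and $1\le j\le b$, consider the tests
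$$P^{t-1}\Big[\big(P\psi_j(r)-1/b\big)^+\Big],\qquad P^t\Big[\big(\psi_j(r)+P^m(1-\psi_j(r))-1\big)^+\Big].\tag{6}$$
Both vanish at $x$. We claim that each is at most $b^{-2}$ at $y$.

Let $\alpha_0=2b/(1-c)$. Using zero terms for the other actions, we see that $\psi_j(r)$ and $1-\psi_j(r)$ lie in $\alpha_0\mathcal B$, and that $P$ maps $\alpha\mathcal B$ into $(\alpha/c)\mathcal B$. Both $P\psi_j(r)$ and $\psi_j(r)+P^m(1-\psi_j(r))$ are then $\alpha_0c^{-m}$ times an $a$-term. Their maxima with a constant are obtained by using constant terms for the other actions.

So each test lies in $\alpha_0c^{-2m}\mathcal B$, up to an additive constant. Its value at $y$ is at most $\alpha_0c^{-2m}\varepsilon$, which is at most $b^{-2}$ for small $\varepsilon$. This proves the claim.

The first tests in (6), summed over $j$, give
$$\mathbb E\max_j\Pr(Z_t=j\mid Y_{t-1})\le2/b .$$
By Jensen's inequality, the conditional entropy satisfies $\mathsf H(Z_t\mid Y_{t-1})\ge\ln(b/2)$. The chain rule and the Markov property now give
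$$\mathsf H(Z_1,\dots,Z_m)\ge m\ln(b/2).$$

On the event $Z_t=j$, the bracket in the second test, evaluated at $Y_t$, is at least $\Pr(|Z_{t+m}-j|\ge2\mid Y_t)$. Summing over $j$ gives $\Pr(|Z_{t+m}-Z_t|\ge2)\le1/b$. Hence
$$\mathsf H(Z_t\mid Z_{t+m})\le\ln2+\ln3+\frac{\ln b}b\le\ln9 .$$

The blocks $(Z_1,\dots,Z_m)$ and $(Z_{m+1},\dots,Z_{2m})$ therefore have mutual information at least $m\ln(b/18)$. They are conditionally independent given $Y_m$, so their mutual information is at most $\ln n$. Thus $\ln n=\Omega(\log^2(1/\varepsilon))$. ∎

The values of all tasks can thus be learned from far fewer samples than there are states in the smallest accurate model.

### 5.3 Running Time

The final supremum in Corollary 1(2) uses no simulator calls, but we have given no efficient way to compute it. This difficulty is shared by every metric with the three guarantees.

The *learning parity with noise* (LPN) assumption [13] concerns two oracles. The first returns uniform strings in $\{0,1\}^{n+1}$. The second returns $(z,\,w\cdot z+e\bmod2)$, where $w\in\{0,1\}^n$ is a fixed random secret, $z$ is uniform, and $e$ is Bernoulli$(1/4)$. The assumption is that no randomized polynomial-time algorithm distinguishes them with constant advantage.

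**Proposition 2.** *Let $\Delta$ be admissible and vanish on bisimilar pairs. Under the LPN assumption, $\Delta$ cannot be estimated within $\varepsilon$ from a simulator in time polynomial in $1/\varepsilon$ and the length of state names.*

*Proof.* Take $D=n+1$. Let $x$ and $y$ have reward $0$ and jump to $s_z$, where $z$ is uniform for $x$ and is drawn from the oracle for $y$. This chain can be simulated in polynomial time.

With the first oracle, $x$ and $y$ are bisimilar, so $\Delta(x,y)=0$. With the second, $P\chi_{(w,1)}$ is $0$ at $x$ and $\frac12$ at $y$. By Lemma 5, (5) and Proposition 1,
$$\Delta(x,y)\ge d(x,y)=\Omega(n^{-3}).$$
An estimator would therefore distinguish the oracles. ∎

## 6 Conclusions

Bisimilarity can be metrized so that optimal values are Lipschitz, composition with tasks is nonexpansive, and distances can be estimated from polynomially many samples on arbitrary state spaces. The metric that achieves this is the least one that the guarantees allow. Its exponent grows with the effective horizon, as it must even for a single optimal value. Polynomial time is available for sketching a state and evaluating any given finite task, but under the LPN assumption it is not available for the distance.

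### 6.1 Related Work

The question comes from [1], and Theorem 2 uses the main result of that paper. Nonexpansiveness under parallel composition was emphasized in [3]. The sampling bounds for $\rho$ and for related adapted transport distances in [5, 14, 15] depend on the number of states, on covering numbers or on the dimension. The substitute in [6] is designed for sampling but does not keep all three guarantees. Higher order kernel embeddings [16] also detect the flow of information in a process, but to our knowledge they do not bound optimal values with a uniform Lipschitz constant.

The qualitative part of our work has several precedents. Probabilistic contexts reveal branching structure [17]. Bernardo, Sangiorgi and Vignudelli [18] conjectured that nondeterministic probabilistic tests characterize bisimilarity of reactive systems. Optimal stopping values generate the adapted weak topology [19]. Theorem 2 is a statement of this kind for discounted MDPs. The idea of weakening a transport distance by restricting its test functions to networks appears in [20].

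The closest quantitative results estimate a single optimal value. Sparse sampling [12] does so with quasi-polynomially many calls. Beck, Jentzen, Kleinberg and Kruse [7] obtained a polynomial bound from a recursive form of multilevel Monte Carlo [21]. Belomestny [8] gave the bound $\exp(O(h+\log(1/\varepsilon)))$ for $h$ steps and two actions. Definition 5 and Lemma 3(2) adapt this multilevel method, and Lemma 3(3) uses the layerwise argument of [9]. To our knowledge, the simultaneous bound over all tasks, its consequence for bisimilarity, the exponent 4 and the separation from finite models are new.

### 6.2 Future Work

The exact exponent at a fixed discount is open. So is the question of whether one distance costs less than a full sketch. The measure in Corollary 2(3) comes from a packing argument, and a simple random grammar with the same guarantee would be more useful. Proposition 2 concerns simulators and worst-case tasks. It leaves room for fast algorithms on explicitly given MDPs, or for distances averaged over a distribution of tasks.
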